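# Exact Rolling Diffusion Data Assimilation Can Diverge: Tight Bounds on the Number of Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling Diffusion Data Assimilation (RDA) carries a partially denoised window through time and edits it with $K$ denoising passes per observation. Its existing guarantee fixes the horizon $N$ and lets $K\to\infty$. We determine how $K$ must grow with $N$ in the worst case over stationary models with $\mathbb E e^{t|x_n|^\alpha}<\infty$, assuming exact conditional denoising. For each $\alpha\in(0,2)$, we construct one model whose states are independent at lag two and whose $K\to\infty$ limit is exponentially accurate in the history length $H$. Yet for every $H\ge2$, every noise schedule and every finite $K$, the total variation error tends to its maximum over time. This model needs $\exp(\Omega((\log N)^{2/\alpha}))$ passes, and we prove a matching upper bound for all models with such tails. At $\alpha=2$, the worst case drops from $N^{\Theta(1)}$ to $O(1)$ passes when $t$ crosses half the total noise precision of the window, up to a gap that vanishes as the terminal noise grows. One-pass RDA also diverges on a two-dimensional linear Gaussian model under schedules used in practice.

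## 1 Introduction

A filter is meant to run indefinitely, so its error must stay controlled over long horizons. RDA (Chen et al., 2026) is designed for this setting. It avoids restarting from noise by reusing the previous window, and it corrects that window by re-noising and denoising the last $H$ frames together with the present and future ones.

With exact denoising, Chen et al. show that repeated passes converge to the posterior given the last $H+1$ observations. Under strong mixing, this posterior is within $2\rho^H$ of the filter for some $\rho<1$. Their Appendix D.6 leaves open the rate in $K$ and the effect of the warm start. One might hope that whenever the window posterior is accurate, a large fixed $K$ is accurate too.

We show that this is false. The editable history can hold a spurious trajectory that is easier to extend than to erase, and each extension makes it harder to erase. We then identify the worst-case number of passes needed to track the window posterior up to time $N$. Below, $P$ is the sum of the inverse noise variances in the window, $W$ is the number of future frames, and $\sigma_{\max}$ is the terminal noise level.

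| Stationary models with $\mathbb E e^{t\lvert x_n\rvert^\alpha}<\infty$ | Worst-case passes per step |
|---|---|
| $0<\alpha<2$, some $t>0$ (with $H\ge2$) | $\exp(\Theta((\log N)^{2/\alpha}))$ |
| $\alpha=2$, $0<t<P/2-(W+1)/\sigma_{\max}^2$ | $N^{\Theta(1)}$ |
| $\alpha=2$, $t>P/2$ | $O(1)$ |

The upper bounds use no mixing assumption. The models in the lower bounds are uniformly ergodic but violate the one-step strong mixing condition of Chen et al.

## 2 Preliminaries

Total variation distances take values in $[0,2]$. Constants $c,C>0$ may change between lines. They may depend on the model, schedule, initialization and target accuracy, but never on $K$, $n$, $N$ or the run index $k$ introduced below.

### 2.1 Data assimilation

A *model* is a stationary process $(x_n,y_n)$ of Euclidean states and observations. We write
$$\pi_n=p(x_n\in\cdot\mid y_{1:n}),\qquad \pi_n^H=p(x_n\in\cdot\mid y_{n-H:n}),$$
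and let $\Gamma_n$ be the law of $x_{n-H:n+W}$ given $y_{n-H:n}$.

### 2.2 RDA with exact denoising

Fix $H,W\ge1$ and index the $L=H+W+1$ window positions by $w=-H,\dots,W$. A *schedule* is a list of noise variances
$$0<\tau_{-H}=\dots=\tau_0<\tau_1<\dots<\tau_W=\sigma_{\max}^2 .$$
Put $p_w=1/\tau_w$ and $P=\sum_w p_w$. Let $\kappa_w=\tau_{w-1}/\tau_w$ for $w\ge1$ and $\kappa_w=0$ otherwise, and let $\Delta_w=(1-\kappa_w)\tau_w$. The idealized algorithm of Chen et al. (2026, Appendix D) has three operations.

**Denoise.** Given an input window $z$, draw a clean window $\xi$ from the law proportional to
$$\exp\Big(-\tfrac12\sum_w p_w|z_w-\xi_w|^2\Big)\,\Gamma_n(d\xi). \tag{1}$$
The output is $u_w=\xi_w$ for $w\le0$, and
$$u_w=\kappa_wz_w+(1-\kappa_w)\xi_w+\mathcal N\big(0,(1-\kappa_w)\tau_{w-1}I\big),\qquad w\ge1. \tag{2}$$

**Re-noise.** Between passes, set $z_w=u_w+\mathcal N(0,\Delta_wI)$.

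**Roll out.** After the $K$th denoising pass, commit $\hat x_n=u_0$. The next input is $z_w=u_{w+1}+\mathcal N(0,\tau_0I)$ for $w<0$, $z_w=u_{w+1}$ for $0\le w<W$, and $z_W\sim\mathcal N(0,\tau_WI)$.

Let $\Pi_n$ be $\Gamma_n$ with independent noise of variance $\tau_{w-1}$ added at each position $w\ge1$. Equations (1)–(2) are the Bayes reversal of re-noising under $\Pi_n$.

The algorithm starts at a time $n_0>H$. Its first input has finite second moment, does not depend on $K$, and uses only earlier observations and private randomness. We allow $\sigma_{\max}=\infty$, in which case $p_W=\kappa_W=0$ and $z_W$ is omitted throughout. Our lower bounds are therefore not caused by a mismatch at the terminal noise level.

The *sampling error* and the *filtering error* are
$$\mathcal S_n(K)=\mathbb E\|\mathrm{Law}(\hat x_n\mid y)-\pi_n^H\|_{\rm TV},\qquad \mathcal E_n(K)=\mathbb E\|\mathrm{Law}(\hat x_n\mid y)-\pi_n\|_{\rm TV}.$$
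The expectations are over observations generated by the model itself.

## 3 Main results

### 3.1 One model on which every finite number of passes fails

**Construction.** For $r>1$ and a dimension $d$, define points of $\mathbb R^d$ by
$$a_0=0,\qquad a_k=r^ke_{k\bmod d}\quad(k\ge1). \tag{3}$$
Let $A$ be $r$ times the cyclic shift of coordinates, so that $Aa_k=a_{k+1}$ for $k\ge1$.

For **Model A**, take $r=1.1$ and $d=25$, and fix $\alpha\in(0,2)$ and $\rho\in(0,\frac12]$. Let $s_n$ be i.i.d. with law $\mu$, where $\mu(0)=1-\rho^2/4$ and $\mu(a_k)\propto\exp(-r^{\alpha k})$ for $k\ge1$. Set
$$x_n=(s_n,\ \arctan s_{n-1}),\qquad y_n=|s_n-As_{n-1}|^2+\eta_n . \tag{4}$$
The arctangent acts coordinatewise, and the $\eta_n$ are independent standard Gaussians.

This is a hidden Markov model with $\mathbb E e^{|x_n|^\alpha/2}<\infty$. Its transition kernel $Q$ satisfies $Q^2(x,\cdot)=\nu$ for every $x$, where $\nu$ is the stationary law. Thus the sufficient mixing condition $c\nu\le Q(x,\cdot)\le C\nu$ of Chen et al. holds with $c=C=1$ after two steps, although it fails after one.

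**Theorem 1 (Divergence).** *Consider Model A with any $H\ge2$, $W\ge1$, schedule and initialization as in Section 2.2.*

*(a) For every $n\ge n_0$, $\lim_{K\to\infty}\mathcal E_n(K)\le2\rho^H$.*

*(b) For every $K$, $\lim_{n\to\infty}\mathcal E_n(K)=\lim_{n\to\infty}\mathcal S_n(K)=2$. More precisely, for each $\varepsilon\in(0,2)$ there is $C$ such that, for all $K\ge1$,*
$$\#\{n:\min(\mathcal S_n(K),\mathcal E_n(K))\le\varepsilon\}\le\exp\big(C(\log 2K)^{\alpha/2}\big). \tag{5}$$

*Proof.* See Appendix B. □

Any nontrivial accuracy up to a large time $N$ therefore requires $K\ge\exp(c(\log N)^{2/\alpha})$, which exceeds every power of $N$. By contrast, one exact draw from $\pi_n^H$ per step, with no warm start, has error at most $2\rho^H$ forever.

**Mechanism.** Suppose the history holds $a_{k-H},\dots,a_{k-1}$. Ending this run would produce an observation of order $r^{2k}$, which has not been seen. The denoiser must therefore erase $H$ frames or create one more, and for $H\ge2$ it prefers to create one. A pass escapes the run with probability at most $e^{-cr^{2k}}$. Once $r^{2k}\gg\log K$, the run is likely to continue forever.

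### 3.2 Matching upper bounds and a sharp threshold

**Theorem 2 (Upper bounds).** *Consider any stationary model with $\mathbb E e^{t|x_n|^\alpha}<\infty$, where $t>0$ and $\alpha\in(0,2]$.*

*(a) For each $\varepsilon>0$ there is $C$ such that $\max_{n_0\le n\le N}\mathcal S_n(K)\le\varepsilon$ whenever $K\ge\exp(C(\log N)^{2/\alpha})$.*

*(b) If $\alpha=2$ and $t>P/2$, then $\sup_n\mathcal S_n(K)\le C/\log K$ for all $K\ge2$.*

*Proof.* See Appendix A. □

Since $\mathcal E_n\le\mathcal S_n+\mathbb E\|\pi_n^H-\pi_n\|_{\rm TV}$, this turns any bound on the truncation error into a finite-$K$ filtering guarantee. The next result shows that the constant $P/2$ is essentially optimal.

**Theorem 3 (Sharpness).** *Fix $H,W\ge1$, a schedule, and $0<t<P/2-(W+1)/\sigma_{\max}^2$. There is a uniformly ergodic hidden Markov model, with scalar observations in standard Gaussian noise and $\mathbb E e^{t|x_n|^2}<\infty$, for which Theorem 1(b) holds with $\alpha=2$.*

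*Proof.* See Appendix B. □

The two thresholds coincide when $\sigma_{\max}=\infty$. For the SQG schedule of Chen et al., rescaled to variance-exploding form, $P/2\approx12.25$ and the gap is $5\times10^{-6}$.

## 4 Related Works

The closest work is Chen et al. (2026). They prove convergence of the re-noise–denoise chain without a rate, and our Theorem 2(a) reuses their induction over assimilation times. Morzfeld & Hodyss (2026) study diffusion models conditioned on observation windows in a linear Gaussian setting, without a warm start. To our knowledge, no finite-$K$ upper or lower bound for RDA has been published.

For a fixed window, the chain is the proximal sampler (Lee et al., 2021). Chen et al. (2022) give rates under functional inequalities, and He et al. (2024) give lower bounds for heavy-tailed targets. Those results concern a fixed target, whereas our failure is driven by the shifting window. Our Lemma 1 uses the positivity of two-block Gibbs samplers (Liu et al., 1994) and a truncation in the spirit of weak Poincaré inequalities (Röckner & Wang, 2001).

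Kelly et al. (2015) prove catastrophic divergence for finite-ensemble Kalman filters, and Porteous et al. (2026) analyze discretization instabilities of diffusion guidance. Our examples have no ensemble, score, guidance or discretization error. That switching among ergodic kernels can cause transience is known from adaptive Gibbs sampling (Łatuszyński et al., 2013). Here the switching is dictated by typical observations of a stationary model. The proof of Theorem 1(a) is a simple case of the two-copy coupling used for filter stability (Douc et al., 2009).

## 5 A linear Gaussian example

The preceding models have discrete supports. For $K=1$, the choice in the main experiments of Chen et al., divergence already occurs where the Kalman filter is exact. Let $s_n$ be i.i.d. $\mathcal N(0,\omega^{-2})$, and set
$$x_n=(s_n,\ \omega s_{n+1}),\qquad y_n=s_{n+1}-\tfrac32s_n+\omega\eta_n . \tag{6}$$
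This is a linear Gaussian model on $\mathbb R^2$ with a nilpotent transition matrix.

**Proposition 4.** *Suppose $H\ge3$, $\sigma_{\max}<\infty$ and $\tau_0/\tau_1\le2/9$. For all sufficiently small $\omega>0$, the conditional variance of the output of one-pass RDA on (6), given the observations, grows at least exponentially in $n$. Moreover, $\mathcal E_n(1)\to2$.*

*Proof.* See Appendix C. □

In variance-exploding form, the Lorenz–63 configuration of Chen et al. has $H=14$ and $\tau_0/\tau_1\approx0.218$. Their SQG configuration has $H=4$ and $\tau_0/\tau_1\approx0.170$. Both meet the hypotheses. The instability feeds on sequences proportional to $(3/2)^n$, which the sensor cannot see. In control terms, the sensor has a non-minimum-phase zero.

## 6 Conclusion

Exact denoising, a rapidly mixing signal and an accurate window posterior do not together make RDA stable. In the worst case, the number of passes is governed by the tail of the signal, with a transition at $P/2$.

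These results have three limitations. (1) The lower-bound models are constructed, and we make no claim that the published benchmarks diverge; bounded signals fall under Theorem 2(b). (2) We do not determine the optimal rate in $K$ under one-step strong mixing. (3) The range $P/2-(W+1)/\sigma_{\max}^2\le t\le P/2$ is not settled.

## References

- W. Chen, T. Transue, et al. Sequential data assimilation using rolling diffusion models with editable history. arXiv:2612.37501, 2026.
- Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- R. Douc, G. Fort, E. Moulines, P. Priouret. Forgetting the initial distribution for hidden Markov models. *Stochastic Process. Appl.*, 2009.
- Y. He, A. Mousavi-Hosseini, K. Balasubramanian, M. A. Erdogdu. A separation in heavy-tailed sampling: Gaussian vs. stable oracles for proximal samplers. arXiv:2405.16736, 2024.
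- D. Kelly, A. J. Majda, X. T. Tong. Concrete ensemble Kalman filters with rigorous catastrophic filter divergence. *PNAS*, 2015.
- K. Łatuszyński, G. O. Roberts, J. S. Rosenthal. Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.*, 2013.
- Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- J. S. Liu, W. H. Wong, A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 1994.
- M. Morzfeld, D. Hodyss. Why we should condition denoising diffusion generative models on windows of past observations. arXiv:2609.10924, 2026.
- W. Porteous et al. Diffusion-based posterior sampling: A Feynman-Kac analysis of bias and stability. arXiv:2605.06538, 2026.
- M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 2001.

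## A Upper bounds

### A.1 Two elementary tools

**Noise decomposition.** Unrolling the linear steps of the algorithm writes each input frame as
$$z_w=\bar z_w+g_w. \tag{7}$$
Here $\bar z_w$ combines the initial frame, if any, and the earlier clean draws for the same physical time. Its weights are deterministic, nonnegative and sum to at most one. The term $g_w$ is a fixed linear combination of the injected Gaussian noises. Its covariance is at most $\tau_wI$, because $\kappa_w^2\tau_w+(1-\kappa_w)\tau_{w-1}=\tau_{w-1}$ for $w\ge1$. The unrolling may also be started from any output window.

**Entropy bounds.** The Donsker–Varadhan inequality states that
$$\int f\,d\lambda'\le\mathrm{KL}(\lambda'\|\lambda)+\log\int e^f\,d\lambda. \tag{8}$$
If $\lambda'\propto e^{-V}\lambda$ with $V\ge0$, then Jensen's inequality gives
$$\mathrm{KL}(\lambda'\|\lambda)\le-\log\int e^{-V}d\lambda\le\int V\,d\lambda. \tag{9}$$

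### A.2 A fixed-window rate for arbitrary targets

Fix $n$ and write $\Pi=\Pi_n$ and $\|v\|_*^2=\sum_w|v_w|^2/\Delta_w$. Let $D$ be the denoising kernel, and let $M$ be re-noising followed by $D$. If $\varphi(z\mid u)$ is the re-noising density and $m(z)=\int\varphi(z\mid u)\Pi(du)$, then
$$M(u,dv)=\chi(u,v)\,\Pi(dv),\qquad \chi(u,v)=\int\frac{\varphi(z\mid u)\varphi(z\mid v)}{m(z)}\,dz .$$
Hence $M$ is a positive semidefinite self-adjoint contraction on $L^2(\Pi)$.

**Lemma 1.** *For every input $z$, $R>0$ and $K\ge1$,*
$$\|DM^{K-1}(z,\cdot)-\Pi\|_{\rm TV}\le2\,\Pi\{v:\|v-z\|_*>R\}+e^{R^2/2}\sqrt{2/K}.$$

*Proof.* Since $\int m=1$, Cauchy–Schwarz gives
$$\chi(u,v)\ge\Big(\int\sqrt{\varphi(z'\mid u)\varphi(z'\mid v)}\,dz'\Big)^2=e^{-\|u-v\|_*^2/4}.$$
Let $|f|\le1$ and $g=M^{K-1}f$. By the spectral theorem,
$$\iint(g(u)-g(v))^2\chi(u,v)\,\Pi(du)\Pi(dv)=2\langle g,(I-M)g\rangle\le2\sup_{0\le s\le1}s^{2K-2}(1-s)\le\frac2K .$$

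Let $V=\{v:\|v-z\|_*\le R\}$. We may assume $\Pi(V)>0$. For $v\in V$ we have $\|u-v\|_*^2/4\le\|u-z\|_*^2/2+R^2/2$. The $\Pi$-density of $D(z,\cdot)$ at $u$ is therefore at most
$$\frac{e^{R^2/2}e^{-\|u-z\|_*^2/2}}{\Pi(V)}\le\frac{e^{R^2}\chi(u,v)}{\Pi(V)} .$$

Finally, $|DM^{K-1}f(z)-\Pi f|\le\iint|g(u)-g(v)|\,D(z,du)\Pi(dv)$. The region $v\notin V$ contributes at most $2\Pi(V^c)$. By Cauchy–Schwarz, the region $v\in V$ contributes at most $\Pi(V)^{1/2}\big(2e^{R^2}/(K\Pi(V))\big)^{1/2}$. □

### A.3 Proof of Theorem 2

Let $d_n$ be the expected total variation distance between $\Pi_n$ and the law, given $y$, of the final output window at time $n$. Then $\mathcal S_n\le d_n$.

**(a)** Markov kernels contract total variation. Hence $d_n\le d_{n-1}+d_n'$, where $d_n'$ is the error obtained when the output at time $n-1$ has law exactly $\Pi_{n-1}$.

Apply Lemma 1 to $d_n'$. After averaging over $y$, each frame of the input $z$ and of $v\sim\Pi_n$ is distributed as a true state or zero, plus possibly Gaussian noise. Thus $\mathbb P(\|v-z\|_*>R)\le Ce^{-cR^\alpha}$. At time $n_0$, use Chebyshev's inequality instead. This gives
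$$\max_{n\le N}d_n\le\frac C{R^2}+CNe^{-cR^\alpha}+Ne^{R^2/2}\sqrt{2/K}.$$
Take $R=C_1(\log N)^{1/\alpha}$ and $K\ge C_1N^2e^{R^2}$, with $C_1$ large in terms of $\varepsilon$.

**(b)** Consider any pass, and let $\xi^*=\max_w|\xi_w|$. Applying (8) and (9) to (1) gives
$$t\,\mathbb E[(\xi^*)^2\mid z,y]\le\frac12\sum_wp_w\int|z_w-v_w|^2\,\Gamma_n(dv)+\log\int e^{t\max_w|v_w|^2}\,\Gamma_n(dv).$$
The average of $\Gamma_n$ over $y$ is the prior. Writing $\|\cdot\|_2$ for the $L^2$ norm, Minkowski's and Jensen's inequalities yield
$$t\|\xi^*\|_2^2\le\frac12\sum_wp_w\big(\|z_w\|_2+\|x_0\|_2\big)^2+\log\big(L\,\mathbb Ee^{t|x_0|^2}\big).$$

Suppose that the initial frames and all earlier clean frames have $L^2$ norm at most $b$. By (7), $\|z_w\|_2\le b+C$. Hence $\|\xi^*\|_2\le\sqrt{P/(2t)}\,b+C'$, with $C'$ independent of $b$. Since $t>P/2$, this is at most $b$ when $b$ is large.

By induction over the passes, all inputs are bounded in $L^2$, uniformly in $n$ and $K$. Lemma 1 with $R^2=\frac12\log K$ and Chebyshev's inequality give $d_n\le C/\log K+\sqrt2K^{-1/4}$. □

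## B Lower bounds

We first prove Theorem 1(a). We then treat Theorems 1(b) and 3 together, by showing that a large run sustains itself and that one is eventually created.

### B.1 Proof of Theorem 1(a)

By Theorem 2(a), the limit equals $\mathbb E\|\pi_n^H-\pi_n\|_{\rm TV}$. Conditioned on $y_{1:n}$, or on $y_{n-H:n}$, the sequence $s_{n-H-1:n}$ is a Markov chain. The two chains have the same transition kernels and differ only in their initial laws.

Run them independently given $y$. If they meet by time $n-1$, they can be coupled to produce the same $x_n$. After averaging over $y$, each chain is i.i.d. with law $\mu$. The probability that at least half of its first $H+1$ entries are nonzero is at most $2^{H+1}(\rho^2/4)^{(H+1)/2}=\rho^{H+1}$. If this happens for neither chain, they meet at $0$. The expected distance is thus at most $4\rho^{H+1}\le2\rho^H$. □

### B.2 The second model and common notation

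**Model B.** Fix $t<t'<P/2-(W+1)p_W$. The parameters $r$ and $d$ in (3) are chosen below. Let $(k_n)$ be the stationary chain on $\{0,1,\dots\}$ that moves from $k$ to $k+1$ with probability $\exp(-t'(r^{2k+2}-r^{2k}))$ and otherwise resets to $0$. Its stationary law is proportional to $\exp(-t'r^{2k})$. Set
$$x_n=\big(a_{k_{n-W}},\ \iota(k_{n-H-W},\dots,k_n)\big),\qquad y_n=\sum_{i=n-H-W+1}^nr^{2k_{i-1}}\mathbf 1\{k_i=0\}+\eta_n,$$
where $\iota$ is any injection into $[0,1]$.

This is a hidden Markov model with $\mathbb Ee^{t|x_n|^2}<\infty$. It is uniformly ergodic, since $L$ consecutive resets have probability bounded below from every state.

**Runs.** In both models the state space is countable, $y_n=h(x_n)+\eta_n$ for some function $h$, and $\mathbb E|y_n|<\infty$. Each state consists of an *amplitude* in $\{a_k\}$ and a bounded *label*. We split noisy frames in the same way and write $z_w^{\rm a}$ for the amplitude block.

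Put $\ell=0$ and $t'=0$ in Model A. Put $\ell=W$ and $\alpha=2$ in Model B. Let $\mathcal I=\{-H,\dots,\ell\}$. For $k\ge2L$, call a clean window at time $n$ a *$k$-run* if:

- in Model A, its underlying variables satisfy $s_{n+w}=a_{k+w}$ for $-H-1\le w\le0$;
- in Model B, they satisfy $k_n=k$.

A $k$-run has amplitude $a_{k+w-\ell}$ at each $w\in\mathcal I$, and $h(\xi_w)=0$ for $w\le0$. Its prior probability is at least $\exp(-Cr^{\alpha k})$ in Model A and at least $c\exp(-t'r^{2k})$ in Model B.

**Weights.** The law (1) is the prior reweighted by $e^G$, where
$$G(\xi)=\sum_wp_w\big(\langle z_w,\xi_w\rangle-\tfrac12|\xi_w|^2\big)-\tfrac12\sum_{w\le0}\big(y_{n+w}-h(\xi_w)\big)^2 .$$
In Model A, the variables $s_{n+1},\dots,s_{n+W}$ are independent of each other and of the rest under this law, and we drop their terms from $G$. In both models, the remaining amplitude terms are those with $w\in\mathcal I$.

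**The margin.** Let $\theta_w^-=1$ for $w<0$, $\theta_w^-=1-p_\ell/p_w$ for $0\le w<\ell$, and $\theta_\ell^-=0$. Define
$$\gamma_1=\sum_{w\in\mathcal I}p_w\big(\theta_w^--\tfrac12\big)r^{2(w-\ell)},\qquad\gamma_2=r^{-d}\sum_{w\in\mathcal I}p_wr^{2(w-\ell)} .$$
We need
$$r^d\ge4,\qquad\gamma_1-t'>\gamma_2. \tag{10}$$

In Model A, $S=\sum_{i=1}^Hr^{-2i}>3/2$ and $r^{-d}<1/10$. Therefore $\gamma_1=p_0(S-1)/2>p_0(S+1)/10>\gamma_2$.

In Model B, $\gamma_1\to P/2-(W+1)p_W$ as $r\downarrow1$. Choose $r$ so that $\gamma_1>t'$, and then choose $d$ large.

### B.3 A single pass

**Lemma 2 (Runs are extended).** *There are $\delta\in(0,r^{-L}/2]$, $c>0$ and $k_1\ge2L$ such that the following holds for $k\ge k_1$. Suppose that the observations in the window and the label blocks of $z$ have norm at most $\delta r^k$. Suppose also that, for each $w\in\mathcal I$,*
$$|z_w^{\rm a}-\theta_wa_{k+w-\ell}|\le\delta r^k\quad\text{for some }\theta_w\in[\theta_w^-,1].$$
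*Then $\xi$ is a $k$-run with probability at least $1-\exp(-cr^{2k})\ge\frac12$.*

*Proof.* Distinct points in (3) are either orthogonal, or parallel with norm ratio at least $r^d\ge4$. For $i\ge1$, $j\ne i$ and $\theta\in[0,1]$, this gives
$$|a_j-a_i|\ge\tfrac34r^i,\qquad\theta\langle a_i,a_j\rangle-\tfrac14|a_j|^2\le r^{-d}r^{2i}. \tag{11}$$
Put $R=r^k$. The label terms of $G$ are $O(R)$. We distinguish three cases.

1. *$\xi$ is a $k$-run.* Then $G\ge(\gamma_1-C\delta)R^2-O(R)$. These windows have total weight at least $\exp\big((\gamma_1-t'-C\delta-o(1))R^2\big)$ as $k\to\infty$.

2. *No $w\in\mathcal I$ has amplitude $a_{k+w-\ell}$.* Combine (11) with $\langle v,a_j\rangle-|a_j|^2/4\le|v|^2$. This gives $G\le(\gamma_2+P\delta^2)R^2+O(R)$.

3. *Some amplitude matches, but $\xi$ is not a $k$-run.* In Model A, there is an adjacent pair among $s_{n-H-1:n}$ of which exactly one matches the run. By (11), $h(\xi_w)\ge cR^2$ for some $w\le0$. In Model B, the chain must reset from a value at least $k-L$ during the times $n-H-W+1,\dots,n$, so $h(\xi_0)\ge cR^2$. In either model, $G\le CR^2-cR^4$ for large $k$.

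Cases 2 and 3 have total prior mass at most one. By (10), the claim follows for small $\delta$ and large $k_1$. □

**Lemma 3 (Large inputs leave finite sets).** *Fix a finite set $F$ of states and $b>0$. Consider inputs for which the observations and label blocks have norm at most $b$, and all amplitude coordinates at positions in $\mathcal I$ are at least $-b$. Uniformly over these inputs, $\mathbb P(\xi_0\in F\mid z,y)\to0$ as $Z=\max_{w\in\mathcal I}|z_w^{\rm a}|\to\infty$.*

*Proof.* For large $Z$, some coordinate $i$ of some $z_w^{\rm a}$ is at least $Z/\sqrt d$. Given $\beta>0$, choose $k$ with $a_{k+w-\ell}$ parallel to $e_i$ and $\beta r^{-d}Z\le r^k\le\beta Z$. The logarithm of the total weight of $k$-runs is at least $cr^kZ-Cr^{2k}$, with $c,C$ independent of $\beta$. For a small fixed $\beta$, this is at least $c'Z^2$.

It remains to show that $G\le C(1+Z^{4/3})$ when $\xi_0\in F$. In Model B, $\xi_0$ determines all amplitudes in the window, so $G\le C(1+Z)$.

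In Model A, let $m$ be the largest amplitude norm at a position in $\mathcal I$. Since $\|A^{-1}\|\le1$,
$$m\le|\xi_0^{\rm a}|+H\max_{w\le0}\sqrt{h(\xi_w)} .$$
Hence $G\le C+CZm-cm^4\le C(1+Z^{4/3})$. □

### B.4 Future frames in Model A

**Lemma 4.** *In Model A, let $q=2(\alpha/2)^W$. Condition on the past up to the first input $z$ at some time. From then on, the following blocks have $q$th moment at most $C(1+|z_{0:W}|^2)$: the input amplitudes at positions $w\ge1$ in every pass, and the input amplitude at position $0$ in every first pass.*

*Proof.* Fix a physical time $i$. Let $v$ consist of the amplitude of frame $i$ and, when present, the label of frame $i+1$. While frame $i$ is at a positive position, $\Pi_n$ and the re-noising both factorize over $v$ and the rest. Thus $v$ follows its own re-noise–denoise chain. The target of this chain does not depend on the data and gives $e^{c|v|^\alpha}$ a finite mean.

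Let $v_{\rm in}$ be the first input at one assimilation time. By (9), the law after one pass has relative entropy at most $C(1+|v_{\rm in}|^2)$ with respect to the target. Later passes cannot increase it. By (8), the output of every pass satisfies
$$\mathbb E\big[|v_{\rm out}|^\alpha\mid v_{\rm in}\big]\le C(1+|v_{\rm in}|^2).$$

By Jensen's inequality, $\mathbb E|v_{\rm out}|^{\alpha q'/2}\le C(1+\mathbb E|v_{\rm in}|^{q'})$ for $0<q'\le2$. Re-noising and roll-out add or append only Gaussian blocks. A frame spends at most $W$ assimilation times at positive positions, so at most $W$ iterations prove the claim. □

### B.5 Sustaining and creating a run

Let $U_k$ be the set of outputs whose frames $u_{-H:0}$ are those of a $k$-run and whose frames at $w\ge1$ satisfy
$$|u_w|\le1\ \text{ (Model A)},\qquad|u_w-(a_{k+w-W},0)|\le1\ \text{ (Model B)}.$$

**Lemma 5 (Runaway).** *For each finite set $F$ and $b>0$ there is $C_0$ with the following property. Suppose that $r^{2k}\ge C_0\log2K$ and that the final output at time $n$ lies in $U_k$. Suppose also that the true state $x_n$ lies in $F$ and that $y_{n-H:n}$ are bounded by $b$. Then, with conditional probability at least $\frac12$, for every $j\ge1$ each pass at time $n+j$ meets the hypotheses of Lemma 2 for $k+j$ and returns a $(k+j)$-run.*

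*Proof.* Start the decomposition (7) from the output at time $n$. Consider a pass at time $n+j$ such that all earlier passes since then have succeeded. The labels of $\bar z$ are bounded, and its history amplitudes are exactly those of a $(k+j)$-run.

In Model B, a new frame enters position $W$ with coefficient $\theta=0$. Each pass at position $w\ge1$ multiplies $1-\theta$ by $\kappa_w=p_w/p_{w-1}$, and a pass at position $0$ sets $\theta=1$. So $1-\theta\le p_W/p_w$ whenever the frame is at position $w\ge0$. Frames already present at time $n$ have $\theta=1$, with an offset of norm at most one.

In Model A, position $0$ has $\theta_0=1$ after the first pass. In the first pass we use $\theta_0=0$, which requires $|z_0^{\rm a}|\le\delta r^{k+j}$.

Put $R=r^{k+j}$. For large $C_0$, a first failure at time $n+j$ therefore requires one of the following events.

- In some pass, a Gaussian part $g_w$ exceeds $\delta R/2$, or the hypotheses of Lemma 2 hold but the draw is not a run. This has probability at most $CKe^{-cR^2}$.
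- An observation in the window exceeds $\delta R$. This has probability at most $C/R$, since $\mathbb E[|y_{n+i}|\mid x_n=x]\le\mathbb E|y_0|/\mathbb P(x_0=x)$ for $i\ge1$.
- In Model A, the first input has $|z_0^{\rm a}|>\delta R$. By Lemma 4, this has probability at most $CR^{-q}$.

For large $C_0$, these bounds sum over $j\ge1$ to at most $\frac12$, uniformly in $K$. □

Now fix $F$ and $b$. Let $B_n$ be the event that $x_n\in F$, the observations $y_{n-H:n}$ are bounded by $b$, and the input to the *last* pass at time $n$ has norm at most $b$.

**Lemma 6.** $\sum_n\mathbb P(B_n)\le\exp\big(C(\log2K)^{\alpha/2}\big)$.

*Proof.* Let $k_0$ be the least integer with $r^{2k_0}\ge C_0\log2K$, where $C_0$ is a large constant. Condition on everything up to the last input at time $n$, and suppose that $B_n$ holds. We claim that, with probability at least $\exp(-Cr^{\alpha k_0})$, the hypotheses of Lemma 5 hold for $k_0$ at some time in $[n,n+k_0]$. Here $F$ and $b$ may be enlarged to $F'$ and $b'$, which do not depend on $K$ or $C_0$.

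**A direct jump.** For bounded inputs and observations, $G\le C$ everywhere and $G\ge-Cr^{2k}$ on $k$-runs. In Model A, all future amplitudes are drawn as zero with probability at least $c$. To land in $U_k$, each Gaussian term in (2) must then fall in a unit ball at distance $O(r^k)$. So the last pass lands in $U_k$ with probability at least $\exp(-Cr^{2k})$. Taking $k=k_0$ proves the claim for Model B.

**Climbing in Model A.** With probability at least $c^{k_0}$, the true process has $s_i=0$ and $|\eta_i|\le1$ for the next $k_0$ steps. Condition on any such continuation. The true states then stay in a finite set $F'$, and the observations are bounded by some $b'$.

Choose a constant $k_2\ge k_1$ such that $\delta r^{k_2}$ exceeds both $b'$ and one plus the bound on clean labels. Take $C_0$ large enough that $k_0>k_2$. The direct jump reaches $U_{k_2}$ with probability at least $c$.

Suppose the output at time $m-1$ lies in $U_{k-1}$, where $k_2<k\le k_0$. Write $U=U_k$. Let $\lambda$ be the point mass on the run frames $u_{-H:0}$ times Lebesgue measure on the unit balls defining $U$.

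With probability at least $c$, all roll-out noises have norm at most one. Lemma 2 then applies to the first pass, and the future amplitudes are zero with probability at least $c$. By (2), the law of the first output dominates $c\lambda$.

Under $\Pi_m$, conditionally on the run, the future frames have a density between two positive constants on these balls. The observations are bounded, so the $\Gamma_m$-probability of the run is at least $c$ times its prior probability. Hence
$$\Pi_m(\cdot\mid U)\le C\lambda,\qquad\Pi_m(U)\ge\exp(-Cr^{\alpha k}).$$

It remains to survive the other $K-1$ passes. Since $M$ is positive semidefinite and fixes constants,
$$\langle\mathbf 1_U,M^{K-1}\mathbf 1_U\rangle_{\Pi_m}\ge\Pi_m(U)^2 .$$
The first output dominates $c\,\Pi_m(\cdot\mid U)$, so the final output lies in $U$ with probability at least $c\,\Pi_m(U)$, *for every $K$*. Multiplying over $k_2<k\le k_0$ and summing the geometric series in the exponent proves the claim.

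**Counting.** During the runaway of Lemma 5, every input has $|z_{-1}|\ge r^{k_0-L}/2>b$, provided $C_0$ is large. Thus
$$\mathbb P\big(B_n\text{ occurs, and no }B_m\text{ with }m>n+k_0\text{ occurs}\big)\ge\tfrac12\exp(-Cr^{\alpha k_0})\,\mathbb P(B_n).$$
On any sample path, the event on the left holds for at most $k_0+1$ values of $n$. Sum over $n$ and use $r^{\alpha k_0}\le C(\log2K)^{\alpha/2}$. □

### B.6 Proof of Theorems 1(b) and 3

Let $\beta=(2-\varepsilon)/10$, and choose a finite set $F$ with $\mathbb P(x_n\in F)\ge1-\beta$.

Clean amplitudes have nonnegative coordinates, and clean labels are bounded. By (7), stationarity and Lemma 4, there is therefore a constant $b_1$, independent of $n$ and $K$, with the following property. With probability at least $1-\beta$, the last input at time $n$ satisfies the conditions of Lemma 3 with $b_1$, and its amplitudes outside $\mathcal I$ have norm at most $b_1$.

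By Lemma 3, there is $b\ge b_1$ such that any such input with $|z|>b$ gives $\xi_0\in F$ with probability at most $\beta$. Define $B_n$ using this $F$ and $b$. Then
$$\mathbb P(\hat x_n\in F)\le\mathbb P(B_n)+3\beta .$$

Both $\pi_n(F)$ and $\pi_n^H(F)$ have mean $\mathbb P(x_n\in F)$. It follows that
$$\min(\mathcal S_n,\mathcal E_n)\ge2\big(1-4\beta-\mathbb P(B_n)\big).$$
If the left side is at most $\varepsilon$, then $\mathbb P(B_n)\ge\beta$. Lemma 6 bounds the number of such $n$, which proves (5). Since $\varepsilon<2$ is arbitrary, both errors tend to $2$. □

## C Proof of Proposition 4

Put $r=3/2$ and $\kappa=\tau_0/\tau_1$. Given the observations, successive inputs satisfy
$$z^{(n+1)}=T_\omega z^{(n)}+(\text{a function of }y)+\zeta_n .$$
The $\zeta_n$ are i.i.d. centered Gaussians. They are nondegenerate, because every block receives fresh noise from (2) or from roll-out. Similarly, the first coordinate of $\hat x_n$ is $\langle c_\omega,z^{(n)}\rangle$, plus a function of $y$, plus fresh noise.

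The range of $T_\omega$ lies in the subspace $\{z_W=0\}$. On this subspace, the linear part of the mean of (1) is found by minimizing, over $s_{-H:W+1}$,
$$\sum_wp_w\big[(s_w-z_{w,1})^2+(\omega s_{w+1}-z_{w,2})^2\big]+\omega^2\sum_{w=-H}^{W+1}s_w^2+\omega^{-2}\sum_{w\le0}(s_{w+1}-rs_w)^2 .$$
The minimizer has $s_{W+1}=0$. As $\omega\to0$, it converges to $s_w=z_{w,1}$ for $2\le w\le W$ and $s_w=r^w\psi(z)$ for $w\le1$, where
$$\psi(z)=\frac{\sum_{w\le1}p_wr^wz_{w,1}}{\sum_{w\le1}p_wr^{2w}} .$$
Hence $T_\omega\to T_0$ and $\langle c_\omega,\cdot\rangle\to\psi$ on this subspace.

Define $v$ by $v_{w,1}=r^w$ for $w<0$ and $v_{0,1}=1-\kappa$, with all other entries zero. By (2) and the roll-out rule,
$$T_0v=\lambda v,\qquad\lambda=r\psi(v)=r\,\frac{S-\kappa}{S+\kappa r^2},\qquad S=\sum_{j=0}^Hr^{-2j}.$$
We have $\lambda>1$ exactly when $S>15\kappa/2$. This holds because $S\ge1261/729>5/3\ge15\kappa/2$.

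Under $T_0$, all second coordinates and all entries at positive positions vanish after $W$ steps. One further step gives a multiple of $v$, so $\lambda$ is a simple eigenvalue. By continuity, for small $\omega$ the matrix $T_\omega$ has a real eigenvalue $\lambda_\omega>1$ whose eigenvector $v_\omega$ satisfies $\langle c_\omega,v_\omega\rangle\ne0$.

For $n>n_0$, the first coordinate of $\hat x_n$ contains the independent Gaussian summand $\langle c_\omega,T_\omega^{\,n-n_0-1}\zeta_{n_0}\rangle$. Its variance is at least
$$c\,\big|(T_\omega^\top)^{n-n_0-1}c_\omega\big|^2\ge c'\lambda_\omega^{2n}.$$
The probability that $\hat x_n$ lies in any fixed bounded set therefore tends to zero. The true state is stationary, so $\mathcal E_n(1)\to2$. □
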